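\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{mathptmx,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Nor}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\Hnull}{\textnormal{H}_0}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\title{Exact multivariate two-sample tests with bounded deficiency through Gaussianized linear rank statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

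\begin{document}
\maketitle

\begin{abstract}
Adaptive linear multi-rank statistics give two-sample tests that are valid under every common distribution, take $O(N\log N)$ time on $N$ observations, and have Pitman efficiency one in a chosen parametric model. Efficiency one says that such a test wastes $o(N)$ observations. We construct a test with the same validity and the same order of cost that wastes $O(1)$ observations, in any fixed dimension. It rests on a statistic whose null law is exactly standard Gaussian at every sample size, and which lies within $O(N^{-1/2})$ of the score statistic. The resulting $z$- and $\chi^2$-tests need no resampling. Their local power, averaged over directions in the $\chi^2$ case, is within $O(1/N)$ of that of the best parametric test, even one that knows the null parameter. This order cannot be improved. By contrast, in the Gaussian location model on $\R^p$, $p\ge2$, every test based on the known $O(N\log N)$ multi-ranks wastes at least order $N^{1-1/p}$ observations. We also give a non-randomized version and an exact $K$-sample test.
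\end{abstract}

\section*{Introduction}

Let $X_1,\dots,X_k\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent samples in $\R^p$, let $N=k+n$, and consider testing $\Hnull:F=G$. When a regular model $\mathcal P=\{p_\theta:\theta\in\Theta\subset\R^m\}$ is available, the usual choice is the generalized likelihood ratio test. Its $\chi^2_m$ calibration is only asymptotic, and fails if the model is wrong. One would like a test that has the right level whatever $F$ is, is as powerful as the parametric test when the model holds, and is cheap to compute.

Ranks go a long way towards this. Optimal transport provides distribution-free multivariate ranks \cite{HBCM}, and tests built on them can be Pitman efficient \cite{DBS,HHH}. Erdmann-Pham \cite[Theorems 2, 5 and 6]{EP} treats a general model $\mathcal P$. He evaluates the score function, estimated from the pooled sample, at multivariate ranks obtained by sorting one coordinate after another. The resulting statistic is distribution-free given the estimate $\hat\theta$, is computable in $O(pN\log N)$ time, and has Pitman efficiency one relative to the likelihood ratio test. This is the result we improve. (Theorem numbers refer to the version cited below.)

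Efficiency one is a weak guarantee in several dimensions. The finer measure is the \emph{deficiency} of Hodges and Lehmann \cite{HL}: the number of additional observations that a test needs in order to match its competitor. For univariate shift alternatives, Bickel and van Zwet \cite{BZ} computed deficiencies of rank and permutation tests by Edgeworth expansions, and found them bounded or slowly growing in the standard examples. We show below that the deficiency of the sorting-based multi-rank tests is at least of order $N^{1-1/p}$. Calibration is a second difficulty. The exact null law in \cite{EP} is a permutation law that depends on $\hat\theta$, so critical values must be simulated or approximated.

Permuting the score statistic itself avoids the loss due to ranking \cite{Hoe}, but the full permutation distribution is expensive. Monte Carlo sampling \cite{Joc}, subgroups \cite{KH} and binning \cite{DDM} reduce the cost and retain validity. They produce $p$-values no smaller than the reciprocal of the number of permutations used, and their power depends on that number. Fast exact algorithms exist for certain integer-valued statistics \cite{ZVC}. We know of no earlier result giving an exact test with bounded deficiency in near-linear time for multivariate models.

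We obtain such a test by transforming the statistic so that its null law is known. Theorem \ref{thm:exact} constructs, in $O(pN\log N)$ time, a vector $T$ that is exactly $\Nor(0,I_m)$ under $\Hnull$ and within $O(N^{-1/2})$ of the standardized score statistic. No population transport map has to be inverted. Our main result, Theorem \ref{thm:power} with Corollary \ref{cor:deficiency}, states that tests based on $T$ come within $O(1/N)$ of the parametric power envelope and have bounded deficiency. These second-order statements need more smoothness and moments than \cite{EP}. Pitman efficiency holds under quadratic mean differentiability and consistency of the estimated scores (Corollary \ref{cor:pitman}).

The construction turns Lindeberg's replacement argument into an algorithm. Its closest precedent is Zhai's proof \cite{Zha} of a Wasserstein central limit theorem for independent bounded vectors, which absorbs one summand at a time into a Gaussian and loses a factor $\log N$. The rate $N^{-1/2}$ for independent vectors is due to Bonis \cite{Bon}, by Stein's method. Conditional quantile transforms go back to \cite{KMT}. Here we need an explicit, fast coupling for sampling without replacement, and we cannot afford the logarithm. The principle that an error in the likelihood ratio costs only its square in power is that of Bickel, Chibisov and van Zwet \cite{BCZ}. We apply it without Edgeworth expansions, using a splitting argument in the spirit of \cite{CS}.

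\section*{Linear rank statistics as sums of small steps}

Sort the pooled sample lexicographically, breaking ties at random, to obtain $Z=(Z_1,\dots,Z_N)$. Put $\eta_i=1$ if $Z_i$ belongs to the second sample and $\eta_i=0$ otherwise. Thus $\eta$ records the ranks of the $Y_j$. Under $\Hnull$, and given $Z$, it is uniform among binary vectors with $n$ ones. Write $\lambda=n/N$ and $\sigma^2=kn/(N-1)$. The dimension $m$ is fixed throughout, and $\|\cdot\|_q$ is the $L^q$ norm.

\emph{Scores} are any vectors $\hat z_1,\dots,\hat z_N\in\R^m$ computed from $Z$ alone. The main example is $\hat z_i=z_{\hat\theta}(Z_i)$, where $z_\theta=\nabla_\theta\log p_\theta$. The weighted multi-ranks of \cite{EP,DBS} are another. We \emph{standardize} the scores by subtracting their mean and multiplying by the symmetric inverse square root of their empirical covariance $\hat\I$, and call the results $a_i$. If $\hat\I$ is singular we use the pseudo-inverse; otherwise we call the scores \emph{non-degenerate}. Put
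\[
S=\frac1\sigma\sum_{i=1}^N(\eta_i-\lambda)a_i,\qquad \kappa=\max\Big\{1,\frac1N\sum_{i=1}^N|a_i|^4\Big\}.
\]
For non-degenerate scores, $S$ has conditional mean zero and covariance $I$ under $\Hnull$.

Partition the indices into blocks $1,\dots,J$ of sizes $s_j\in\{1,2\}$. Let $y_j$ be the number of ones in block $j$, and let $t_j=s_1+\dots+s_j$ and $n_j=y_1+\dots+y_j$. Let $\mu_j$ be the mean of the $a_i$ over block $j$, and $\bar\mu_j$ their mean over the first $j$ blocks. To a pair $\{i,i'\}$ attach $d=(a_i-a_{i'})/2$. Since $\bar\mu_j=\bar\mu_{j-1}+(s_j/t_j)(\mu_j-\bar\mu_{j-1})$, telescoping $\sum_{l\le j}y_l\mu_l-n_j\bar\mu_j$ gives
\begin{equation}\label{eq:steps}
\sigma S=\sum_{\text{pairs}}(\eta_i-\eta_{i'})\,d+\sum_{j=2}^J\xi_jb_j,\qquad \xi_j=y_j-\frac{s_jn_j}{t_j},\quad b_j=\mu_j-\bar\mu_{j-1}.
\end{equation}
Call a pair \emph{discordant} if $\eta_i\ne\eta_{i'}$. Given $y_1,\dots,y_J$, the differences $\eta_i-\eta_{i'}$ of the discordant pairs are independent fair signs. Given $\mathcal F_j=\sigma(n_j,y_{j+1},\dots,y_J)$, the count $y_j$ is hypergeometric, and $\xi_j$ has mean zero and variance
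\[
v_j=\frac{s_j(t_j-s_j)}{t_j-1}\,\frac{n_j}{t_j}\Big(1-\frac{n_j}{t_j}\Big),\qquad\text{with}\quad \bar v_j:=\E v_j=\frac{\sigma^2s_j(t_j-s_j)}{Nt_j}.
\]

We use two standard consequences of Azuma's inequality. First, for fixed real $x_i$,
\begin{equation}\label{eq:khin}
\P\Big(\Big|\sum_i(\eta_i-\lambda)x_i\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{4\sum_ix_i^2}\Big).
\end{equation}
Indeed, with singleton blocks and $x_i$ in place of $a_i$, the sum in \eqref{eq:steps} is a reverse martingale with $|\xi_j|\le1$ and $\sum b_j^2\le2\sum x_i^2$. Second, if $f$ depends on $t$ of the labels and changes by at most one when a label changes, then
\begin{equation}\label{eq:bd}
\P(|f-\E f|>u)\le2\exp(-u^2/8t).
\end{equation}
Here the labels are revealed one at a time. The two possible continuations can be coupled to differ by a transposition, so the martingale increments are at most $2$.

Each step in \eqref{eq:steps} points in a single direction and has an explicit conditional law with at most three atoms. This suggests three questions, which we take in turn.
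\begin{enumerate}[label=(\alph*)]
\item \textbf{Can the steps be assembled into an exactly Gaussian vector?} A Gaussian vector plus one step fails to be Gaussian in only one direction, and a univariate quantile transform repairs this. The issue is the total size of the repairs.
\item \textbf{How much power does this cost?} An error of order $N^{-1/2}$ should change the decision with probability $O(N^{-1/2})$, and only where the likelihood ratio is within $O(N^{-1/2})$ of its threshold.
\item \textbf{Do linear multi-rank statistics already achieve as much?}
\end{enumerate}

\section*{An exact Wilks phenomenon}

Let $\Sigma$ be positive definite, $b\in\R^m\setminus\{0\}$ and $\bar v\ge0$. Let $\xi$ be a random variable of known law, with mean zero, variance $v$ and $|\xi|\le2$. For $Q\in\R^m$ put
\[
\delta=(b^\top\Sigma^{-1}b)^{1/2},\qquad x=b^\top\Sigma^{-1}Q/\delta,\qquad \psi(y)=\Phi^{-1}\big(\E\,\Phi(y-\delta\xi')\big),
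\]
where $\xi'$ is a copy of $\xi$ and $\Phi$ is the standard normal distribution function. To \emph{absorb $\xi b$ with target variance $\bar v$} is to replace $(Q,\Sigma)$ by
\[
Q^+=Q+\frac b\delta\Big(\sqrt{1+\bar v\delta^2}\;\psi(x+\delta\xi)-x\Big),\qquad\Sigma^+=\Sigma+\bar v\,bb^\top .
\]
If $b=0$, nothing is changed.

\begin{lemma}\label{lem:step}
Let $Q\sim\Nor(0,\Sigma)$ be independent of $\xi$.
\begin{enumerate}[label=(\alph*)]
\item $Q^+\sim\Nor(0,\Sigma^+)$.
\item For each value of $\xi$, the map $\Sigma^{-1/2}Q\mapsto(\Sigma^+)^{-1/2}Q^+$ is $1$-Lipschitz.
\item For $q\ge1$, we have $\|Q^+-Q-\xi b\|_q\le C_q|b|(\delta^{j-1}+\delta|v-\bar v|)$ with $j=3$. If $\E\xi^3=0$, this also holds with $j=4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), change coordinates so that $\Sigma=I$ and $b=\delta e_1$. The update replaces the first coordinate $x$ by $\sqrt{1+\bar v\delta^2}\,\psi(x+\delta\xi)$, so (a) is the probability integral transform. The function $\iota=\Phi'\circ\Phi^{-1}$ is concave. Hence, as in Gaussian isoperimetry \cite{BaL},
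\[
0\le\psi'(y)=\frac{\E\,\iota(\Phi(y-\delta\xi'))}{\iota(\E\,\Phi(y-\delta\xi'))}\le1,
\]
which proves (b).

For (c), let $y=x+\delta\xi$ and $s=\sqrt{1+v\delta^2}$. We have
\[
Q^+-Q-\xi b=\frac b\delta\big(\sqrt{1+\bar v\delta^2}\,\psi(y)-y\big),\qquad |\sqrt{1+\bar v\delta^2}-s|\le\delta^2|v-\bar v|.
\]
It therefore suffices to show that $\|s\psi(y)-y\|_q\le C_q\delta^j$. For $\delta$ bounded below this follows from the triangle inequality, so assume that $\delta$ is small in terms of $q$.

Let $\zeta\sim\Nor(0,v)$, $F_0(u)=\E\Phi(u-\delta\zeta)=\Phi(u/s)$ and $F_1(u)=\E\Phi(u-\delta\xi)$. The norm to be bounded is $\|F_1^{-1}-F_0^{-1}\|_{L^q(0,1)}$. The mixture $F_t=(1-t)F_0+tF_1$ has density $f_t\ge(1-t)f_0$, and $\partial_tF_t^{-1}=-[(F_1-F_0)/f_t]\circ F_t^{-1}$. This gives a known transport inequality (compare \cite{BoL}):
\begin{equation}\label{eq:transport}
\|F_1^{-1}-F_0^{-1}\|_{L^q(0,1)}\le\int_0^1\Big(\int|F_1-F_0|^qf_t^{1-q}\Big)^{1/q}dt\le q\Big(\int|F_1-F_0|^qf_0^{1-q}\Big)^{1/q}.
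\end{equation}
The moments of $\xi$ and $\zeta$ agree up to order $j-1$, and $|\Phi^{(j)}(u-w)|\le C(1+|u|+|w|)^3\Phi'(u)e^{|uw|}$. Taylor's theorem and the Cauchy--Schwarz inequality give
\[
|F_1(u)-F_0(u)|\le C\delta^j(1+|u|)^3e^{C\delta^2u^2}\Phi'(u).
\]
Since $f_0\ge\Phi'/s$, the right side of \eqref{eq:transport} is at most $C_q\delta^j$ for small $\delta$.
\end{proof}

If we absorbed the labels one at a time, the $t$-th error would typically be of order $1/t$, and the bounds would add up to $\log N$. For symmetric steps the order is $t^{-3/2}$, which is summable. We therefore absorb the fair signs in \eqref{eq:steps} first. Once they have built up a covariance of order $N$, each remaining step costs about $1/N$.

\paragraph{Choice of blocks.} Let $B=3\sqrt\kappa$ and call $i$ \emph{moderate} if $|a_i|\le B$. At most $N/(81\kappa)$ indices are not moderate. Let $K=\lfloor N/(50(m+1)\kappa)\rfloor$. Start with $V=0$ and repeat the following $m+1$ times. Take a unit eigenvector $e$ for the least eigenvalue of $V$. Among the unused moderate indices, pair the $K$ with the largest values of $\langle e,a_i\rangle$ with the $K$ having the smallest. Add $dd^\top$ to $V$ for each new pair. We call these pairs \emph{wide}.

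Next let $\ell=\lceil\log^2N\rceil$ and cut $[-B,B]^m$ into $(2\ell)^m$ equal cubes. Form $\ell$ \emph{narrow} pairs, or as many as possible, from unused moderate indices whose scores lie in a common cube. More than $0.9N$ indices are available, so all $\ell$ pairs exist once $N\ge N_0(m)$. The remaining indices are singletons. List the blocks with the non-moderate singletons last. All choices are made by fixed rules that ignore the labels.

\begin{lemma}\label{lem:wide}
If the scores are non-degenerate and $K\ge1$, then $\lmin(V)\ge c_m\kappa^{-2m-2}N$.
\end{lemma}

\begin{proof}
Let $e$ be a unit vector and $x=\langle e,a_i\rangle$ for a uniformly random $i$. Then $\E x=0$, $\E x^2=1$ and $\E x^4\le\kappa$, so H\"older's inequality gives $\E x_+\ge1/(2\sqrt\kappa)$. As $\E x_+\le u+\P(x\ge u)^{1/2}$ for $u>0$, we get $\P(x\ge1/(4\sqrt\kappa))\ge1/(16\kappa)$, and likewise for $-x$. Each of these two tails thus contains at least $N/(20\kappa)$ moderate indices, while all rounds together use at most $N/(25\kappa)$. Every pair formed in a round with direction $e$ therefore satisfies $\langle e,d\rangle^2\ge1/(16\kappa)$.

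Let $V_r$ be the matrix after $r$ rounds, and let $\mu>\lmin(V)\ge\lmin(V_{r-1})$. Then
\[
\frac{\det(\mu I+V_r)}{\det(\mu I+V_{r-1})}\ge\tr\big[(\mu I+V_{r-1})^{-1}(V_r-V_{r-1})\big]\ge\frac K{32\kappa\mu}.
\]
Multiplying over the rounds gives $(\mu+\tr V)^m\ge\mu^{-1}(K/32\kappa)^{m+1}$. Let $\mu\downarrow\lmin(V)$ and use $\lmin(V)\le\tr V\le9(m+1)K\kappa$.
\end{proof}

\paragraph{The recursion.} Let $U$ be uniform on $(0,1)^m$ and independent of the data.
\begin{enumerate}[label=\arabic*.]
\item Let $\nu$ be the integer part of the number of discordant narrow pairs divided by $m$. Read their signs as the binary digits of $m$ integers $h_1,\dots,h_m\in\{0,\dots,2^\nu-1\}$. Define the seed $W_0$ by $W_{0,r}=\Phi^{-1}(2^{-\nu}(h_r+U_r))$. Set $Q=BW_0$ and $\Sigma=B^2I$.
\item For each discordant wide pair, absorb $(\eta_i-\eta_{i'})d$ as a fair sign, with target variance $1$.
\item Let $\bar\Sigma=B^2I+2\sigma^2V/N$. Replace $Q$ by $\bar\Sigma^{1/2}\Sigma^{-1/2}Q$, and $\Sigma$ by $\bar\Sigma$.
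\item For $j=2,\dots,J$, absorb $\xi_jb_j$, using its law given $\mathcal F_j$ and target variance $\bar v_j$.
\end{enumerate}
The output is $W=\Sigma^{-1/2}Q$. Let $\rho\in(0,\infty]$ be the diameter of the box over which $W_0$ ranges as $U$ varies. It does not depend on $U$.

\begin{proposition}\label{prop:coupling}
Fix the scores, let $N\ge2$ and $0\le n\le N$, and let $\eta$ be uniform. Then $W\sim\Nor(0,I)$, and changing $U$ moves $W$ by at most $\rho$. If $\lambda\in[\varepsilon,1-\varepsilon]$ and $q\ge2$, there is $C=C(m,q,\varepsilon)$ such that $\P(\rho>N^{-q})\le CN^{-q}$ and, for non-degenerate scores,
\[
\|W-S\|_q\le C\kappa^CN^{-1/2}.
\]
\end{proposition}

\begin{proof}
\emph{Exactness.} Condition on $\mathcal F_1=\sigma(y_1,\dots,y_J)$. The seed is standard Gaussian and independent of the signs of the wide pairs. By Lemma \ref{lem:step}(a), $Q\sim\Nor(0,\Sigma)$ after Step 2, where $\Sigma$ is $\mathcal F_1$-measurable. After Step 3, $Q$ is therefore $\Nor(0,\bar\Sigma)$ and independent of $\mathcal F_1$.

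Suppose that $Q$ is $\Nor(0,\Sigma)$ with $\Sigma$ non-random, and is independent of $\mathcal F_{j-1}=\sigma(\mathcal F_j,y_j)$. Given $\mathcal F_j$, it is then independent of $\xi_j$, so $Q^+$ has conditional law $\Nor(0,\Sigma+\bar v_jb_jb_j^\top)$. This law is non-random, so $Q^+$ is independent of $\mathcal F_j$. Induction gives $W\sim\Nor(0,I)$.

\emph{Dependence on $U$.} By Lemma \ref{lem:step}(b), $W_0\mapsto W$ is $1$-Lipschitz for fixed labels. By \eqref{eq:bd}, for large $N$ we have $\nu\ge c\ell$ outside an event of probability $2e^{-c\ell}$. Given $\nu$, with probability at least $1-C2^{-\nu/2}$ all the intervals $2^{-\nu}[h_r,h_r+1]$ lie in $[2^{-\nu/2},1-2^{-\nu/2}]$. In that case $\rho\le\sqrt m\,2^{-\nu}/\iota(2^{-\nu/2})\le C2^{-\nu/2}$, by concavity of $\iota$. Since $\ell\ge\log^2N$, the bound on $\rho$ follows.

\emph{Accuracy.} In the rest of the proof, $C$ and $1/c$ are bounded by polynomials in $\kappa$. We may assume $N\ge C$, since $\|W\|_q$ and $\|S\|_q$ are bounded by \eqref{eq:khin}. We show that the final $Q$ satisfies $\|Q-\sigma S\|_q\le C$, by comparing the recursion with \eqref{eq:steps}. The initial $Q$ has norm at most $C$ in $L^q$. The narrow pairs have $|d|\le\sqrt mB/\ell$, so they contribute at most $\sqrt mB$ to \eqref{eq:steps}.

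In Step 2, conditionally on $\mathcal F_1$, each error has $L^q$ norm at most $C_q|d|\delta^3$. Also $\delta\le1$, so $d^\top(\Sigma^+)^{-1}d=\delta^2/(1+\delta^2)\ge\delta^2/2$. We sum the errors by an elliptical potential argument (compare \cite{CVA}). Convexity of $\Sigma\mapsto\tr\Sigma^{-1/2}$ and Jensen's inequality give
\[
\tr\Sigma^{-1/2}-\tr(\Sigma^+)^{-1/2}\ge\tfrac12d^\top(\Sigma^+)^{-3/2}d\ge\frac{(d^\top(\Sigma^+)^{-1}d)^{3/2}}{2|d|}\ge\frac{\delta^3}{2^{5/2}|d|}.
\]
The left sides sum to at most $m/B$, and $|d|\le B$. Hence $\sum|d|\delta^3\le2^{5/2}mB$.

At the start of Step 3 we have $\E\Sigma=\bar\Sigma$, because a pair is discordant with probability $2\sigma^2/N$. By \eqref{eq:bd}, $\|\Sigma-\bar\Sigma\|_F$ has $L^q$ norm at most $C\sqrt N$. By Lemma \ref{lem:wide}, $\bar\Sigma\succeq cNI$. The change in $Q$ is $(\bar\Sigma^{1/2}-\Sigma^{1/2})\Sigma^{-1/2}Q$, where $\Sigma^{-1/2}Q$ is standard Gaussian and independent of $\Sigma$. Its $L^q$ norm is at most $C$, because $\|\bar\Sigma^{1/2}-\Sigma^{1/2}\|_F\le\|\bar\Sigma-\Sigma\|_F/\lmin(\bar\Sigma)^{1/2}$.

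In Step 4 we have $\Sigma\succeq cNI$, so $\delta_j^2\le C|b_j|^2/N$. Also $\|v_j-\bar v_j\|_q\le Ct_j^{-1/2}$ by \eqref{eq:bd}. Applying Lemma \ref{lem:step}(c) given $\mathcal F_j$, we bound the total error by
\begin{equation}\label{eq:stepfour}
\frac CN\sum_j|b_j|^3+\frac C{\sqrt N}\sum_j|b_j|^2t_j^{-1/2}.
\end{equation}
Blocks of moderate indices have $|b_j|\le2B$. For any other block $\{i\}$ we have $t_{j-1}\ge N/2$, hence $|\bar\mu_{j-1}|\le\sqrt{2m}$ and $|b_j|\le|a_i|+\sqrt{2m}$. So \eqref{eq:stepfour} is at most $C$.

We have shown that $\|Q-\sigma S\|_q\le C$. Comparing the standard deviations of $\langle e,Q\rangle$ and $\langle e,\sigma S\rangle$ for unit $e$ shows that all eigenvalues of the final $\Sigma^{1/2}$ are within $C$ of $\sigma$. The claim follows from $\sigma(W-S)=(\sigma I-\Sigma^{1/2})W+(Q-\sigma S)$.
\end{proof}

For the power analysis, the error should be a sum of terms that are each independent of a Gaussian part of the statistic. We arrange this by running the recursion on two halves. Let $x_i=(a_i,a_ia_i^\top)$. For $j=1,2,\dots$, put one of the indices $2j-1,2j$ into a set $A_1$ and the other into $A_2$. Choose the assignment so that the increment of $\sum_{A_1}x_i-\sum_{A_2}x_i$ has non-positive inner product with the current value. A leftover index goes to $A_1$.

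Standardize the $a_i$ anew within each half. Apply the recursion to each half, with its observed number of ones and with independent $U^{(1)},U^{(2)}$. Call the outputs $W_1,W_2$ and the diameters $\rho_1,\rho_2$, and define
\[
T=\frac{W_1+W_2}{\sqrt2}.
\]
Let $\mathcal G_l$ be generated by $Z$, $U^{(l)}$ and the labels in $A_l$. For any array $x$ write $A_l[x]=\sum_{i\in A_l}(\eta_i-\lambda)x_i$.

\begin{theorem}\label{thm:exact}
Let $N\ge4$ and $F=G$, with $F$ and the scores arbitrary.
\begin{enumerate}[label=(\alph*)]
\item Given $Z$, $T\sim\Nor(0,I_m)$. In particular $|T|^2\sim\chi^2_m$ exactly. Given $\mathcal G_l$, $T\sim\Nor(W_l/\sqrt2,I/2)$.
\item We have $T-S=E_1+E_2$, where $E_l=W_l/\sqrt2-A_l[a]/\sigma$ is $\mathcal G_l$-measurable. For non-degenerate scores, $\lambda\in[\varepsilon,1-\varepsilon]$ and $q\ge2$,
\[
\E\big[|E_l|^q\mid Z\big]^{1/q}\le C\kappa^CN^{-1/2},\qquad C=C(m,q,\varepsilon).
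\]
\item Given the scores, $T$ is computed with $O(pN\log N)$ comparisons and operations on real numbers, including $O(N)$ evaluations of $\Phi$ and $\Phi^{-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given $\mathcal G_1$, the labels in $A_2$ are uniform with a known number of ones. By Proposition \ref{prop:coupling}, $W_2$ is standard Gaussian and independent of $\mathcal G_1$. The same holds with the halves exchanged.

(b) The identity is immediate. For the bound, condition on $Z$ and assume $N\ge C\kappa^C$, as before. The rule defining the halves gives
\[
\Big|\sum_{A_1}x_i-\sum_{A_2}x_i\Big|\le\Big(\sum_j|x_{2j-1}-x_{2j}|^2\Big)^{1/2}+|x_N|\le C\sqrt{\kappa N}.
\]
The two sums add up to $(0,NI)$. So the mean $\bar a_l$ and covariance $C_l$ of half $l$ satisfy $|\bar a_l|+\|C_l-I\|\le C\sqrt{\kappa/N}$, and its restandardized scores have fourth moment at most $C\kappa$. Let $\lambda_l,\sigma_l,S_l$ be the analogues of $\lambda,\sigma,S$ for half $l$. Then
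\[
E_l=\frac{W_l-S_l}{\sqrt2}+\Big(\frac I{\sqrt2}-\frac{\sigma_l}\sigma C_l^{1/2}\Big)S_l-\frac{|A_l|(\lambda_l-\lambda)}\sigma\,\bar a_l .
\]
On the event $|\lambda_l-\lambda|\le\varepsilon/2$ we have $|\sigma_l/\sigma-2^{-1/2}|\le C(N^{-1}+|\lambda_l-\lambda|)$. There, apply Proposition \ref{prop:coupling} and \eqref{eq:khin} given $\lambda_l$, and use $\|\lambda_l-\lambda\|_q\le CN^{-1/2}$. The complementary event has probability at most $2e^{-cN}$, and $E_l$ has bounded moments of all orders by \eqref{eq:khin}. Its contribution is negligible by the Cauchy--Schwarz inequality.

(c) After the initial sort, the blocks require $O(m)$ further sorts. Each of the $O(N)$ absorptions takes $O(m^2)$ operations if $\Sigma^{-1}$ is maintained by rank-one updates. The number of matrix roots and eigenvector computations does not depend on $N$.
\end{proof}

This already gives the efficiency statement of \cite{EP}.

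\begin{corollary}\label{cor:pitman}
Let $\mathcal P$ be quadratic mean differentiable at $\theta^*$, with score $z$ and non-singular information $\I$, and let $\lambda\to\lambda_0\in(0,1)$. Suppose that $N^{-1}\sum_i|\hat z_i-z(Z_i)|^2\to0$ in probability under $\theta^*$. Build $T$ from the scores $\hat z_i\one\{|\hat z_i|\le\log N\}$. Under $F=P_{\theta^*}$ and $G=P_{\theta^*+t/\sqrt N}$,
\[
T\longrightarrow\Nor\big(\sqrt{\lambda_0(1-\lambda_0)}\,\I^{1/2}t,\ I\big).
\]
Thus the test based on $|T|^2$ has the local power of the likelihood ratio test, with non-centrality $\lambda_0(1-\lambda_0)t^\top\I t$.
\end{corollary}

\begin{proof}
The squared error of the $i$-th truncated score is at most $2|\hat z_i-z(Z_i)|^2+|z(Z_i)|^2\one\{2|z(Z_i)|>\log N\}$, so truncation preserves the hypothesis. Under $\theta^*$ we get $\hat\I\to\I$ and $\kappa=O_P(\log^4N)$. Theorem \ref{thm:exact} and \eqref{eq:khin} give $T=\sigma^{-1}\I^{-1/2}\sum_i(\eta_i-\lambda)z(Z_i)+o_P(1)$. Apply Le Cam's third lemma.
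\end{proof}

\section*{Extension to second-order efficiency}

Fix an interior point $\theta^*\in\Theta$. Write $\P_0$ and $\E_0$ for probability and expectation under $F=G=P_{\theta^*}$. We use the scores $\hat z_i=z_{\hat\theta}(Z_i)$ and assume the following.
\begin{enumerate}[label=(R\arabic*)]
\item On a ball around $\theta^*$ the densities have a common support, and $\theta\mapsto\log p_\theta(x)$ is three times continuously differentiable. Its derivatives of orders one to three are bounded there by $M(x)$, where $\E_0M(X_1)^{16}<\infty$. The gradient $z$ and Hessian $\dot z$ at $\theta^*$ satisfy $\E_0z=0$ and $\I=\E_0zz^\top=-\E_0\dot z\succ0$.
\item On that ball, $\int p_\theta^2/p_{\theta^*}\le1+C|\theta-\theta^*|^2$.
\item The estimator $\hat\theta$ is a function of $Z$, and $\E_0\min\{|\hat\theta-\theta^*|^4,1\}=O(N^{-2})$.
\end{enumerate}

\begin{example*}
In a regular, minimal exponential family, (R1) and (R2) hold at every $\theta^*$, and the maximum likelihood estimator satisfies (R3). The standardized scores are then just the standardized sufficient statistics. The conditions also hold for multivariate Student location families, with the coordinatewise median as $\hat\theta$.
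\end{example*}

For $h\in\R^m$, let $\P_h$ be the alternative
\[
F=P_{\theta^*-\lambda u},\qquad G=P_{\theta^*+(1-\lambda)u},\qquad u=(N/kn)^{1/2}\I^{-1/2}h.
\]
Thus $u$ is the difference of the two parameters and $\theta^*$ is their weighted mean. For $r>0$ we consider two problems, each given by a distribution $\pi$ of alternatives and a function $g$.
\begin{itemize}
\item \emph{One-sided:} $\pi$ is the point mass at $re$ for a unit vector $e$, and $g(t)=\langle e,t\rangle$.
\item \emph{Omnidirectional:} $\pi$ is uniform on the sphere $|h|=r$, and $g(t)=|t|$.
\end{itemize}
The second is Wald's criterion, by which the likelihood ratio test is asymptotically optimal \cite{Wal}. Write $\E_\pi=\int\E_h\,\pi(dh)$. Fix $\alpha\in(0,1)$, and let $\tau$ be the $(1-\alpha)$-quantile of $g$ under $\Nor(0,I)$. Our test is
\[
\phi=\one\{g(T)>\tau\}.
\]
It uses neither $r$ nor $\theta^*$. Its benchmark is the envelope $\beta_N=\sup\{\E_\pi\phi':\E_0\phi'\le\alpha\}$, taken over all tests $\phi'$. These may depend on $\theta^*$ and $r$, and need not be valid under any other null distribution.

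\begin{theorem}\label{thm:power}
The test $\phi$ rejects with probability exactly $\alpha$ whenever $F=G$. Assume (R1)--(R3) and $\lambda\in[\varepsilon,1-\varepsilon]$. In both problems there are constants $c_*,C>0$ such that, for all large $N$ and every test $\phi'$,
\[
\E_\pi\phi\ \ge\ \E_\pi\phi'-c_*(\E_0\phi'-\alpha)-\frac CN .
\]
In particular $\E_\pi\phi\ge\beta_N-C/N$. The constant $C$ is uniform over $r$ in compact subsets of $(0,\infty)$.
\end{theorem}

The competitors include the full permutation test of any statistic. They also include the likelihood ratio, Wald and score tests, under any calibration with size $\alpha+O(1/N)$ at $\theta^*$.

\begin{proof}
The level is given by Theorem \ref{thm:exact}(a). We first approximate the likelihood ratio. Let $\I_N$ be the empirical covariance of the $z(Z_i)$, and put
\[
D=N^{-1/2}+|\hat\theta-\theta^*|+\|\I_N-\I\|+\Big\|\frac1N\sum_i\dot z(Z_i)+\I\Big\|.
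\]
For a small constant $d_0$, let $\Gamma$ be the event that $D\le d_0$ and $N^{-1}\sum_iM(Z_i)^4\le1+\E_0M^4$. It depends on $Z$ only. By (R1), (R3) and the fourth-moment bound for sample means,
\begin{equation}\label{eq:good}
\P_0(\Gamma^c)\le CN^{-2},\qquad\E_0[D^4;\Gamma]\le CN^{-2}.
\end{equation}
On $\Gamma$ we have $|\hat z_i-z(Z_i)|\le DM(Z_i)$, and hence $\|\hat\I-\I\|\le CD$ and $\kappa\le C$.

Under $\P_h$, an observation with label $\eta_i$ has parameter $\theta^*+(\eta_i-\lambda)u$. We have $(\eta_i-\lambda)^2=\lambda(1-\lambda)+(1-2\lambda)(\eta_i-\lambda)$ and $N\lambda(1-\lambda)u^\top\I u=|h|^2$. So on $\Gamma$, uniformly in $|h|\le r$, Taylor's theorem gives
\[
\Lambda_h:=\log\frac{d\P_h}{d\P_0}=u^\top\sum_i(\eta_i-\lambda)z(Z_i)-\frac{|h|^2}2+\frac{1-2\lambda}2\,u^\top\Big(\sum_i(\eta_i-\lambda)\dot z(Z_i)\Big)u+O(D).
\]
Moreover,
\[
u^\top\sum_i(\eta_i-\lambda)\hat z_i=\sqrt{\frac N{N-1}}\,\big\langle h,\I^{-1/2}\hat\I^{1/2}S\big\rangle,\qquad S=T-E_1-E_2 .
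\]
It follows that on $\Gamma$
\begin{equation}\label{eq:lan}
\sup_{|h|\le r}\big|\Lambda_h-\langle h,T\rangle+|h|^2/2\big|\le R:=R_1+R_2,
\end{equation}
where
\[
R_l=C\big(D+D|W_l|+|E_l|+N^{-1/2}|A_l[\hat z-z]|+N^{-1}\|A_l[\dot z]\|\big).
\]
Each $R_l$ is $\mathcal G_l$-measurable. By Theorem \ref{thm:exact}(b) and \eqref{eq:khin}, $\E_0[R_l^4\mid Z]\le CD^4$ on $\Gamma$. Thus
\begin{equation}\label{eq:rem}
\E_0[R_l^4;\Gamma]\le CN^{-2},\qquad\E_0[R_l^2;\Gamma]\le CN^{-1}.
\end{equation}

Let $L=\int e^{\Lambda_h}\pi(dh)$. By (R2) and Jensen's inequality, $\E_0L^2\le C$. In both problems,
\[
\log\int e^{\langle h,t\rangle-|h|^2/2}\,\pi(dh)=f(g(t))
\]
for a smooth function $f$ that is increasing on the range of $g$ and has $f'(\tau)>0$. By \eqref{eq:lan}, $|\log L-f(g(T))|\le R$ on $\Gamma$. The conditional Gaussian law in Theorem \ref{thm:exact}(a) has bounded density. Hence, for $\tau'$ in a neighborhood of $\tau$ and all $x>0$,
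\begin{equation}\label{eq:anti}
\P_0\big(|g(T)-\tau'|\le x\mid\mathcal G_l\big)\le Cx .
\end{equation}

Put $c_*=e^{f(\tau)}$, and let $\mathcal D$ be the event $\{\phi\ne\one\{L>c_*\}\}$. Outside $\mathcal D$ we have $(L-c_*)(\phi'-\phi)\le0$. Therefore
\[
\E_\pi\phi'-\E_\pi\phi-c_*(\E_0\phi'-\alpha)=\E_0[(L-c_*)(\phi'-\phi)]\le\E_0[|L-c_*|;\mathcal D].
\]
Fix a small $r_0>0$. By \eqref{eq:good} and \eqref{eq:rem}, the event $\Gamma^c\cup\{R>r_0\}$ has probability $O(N^{-2})$. It contributes $O(1/N)$ by the Cauchy--Schwarz inequality.

On the rest of $\mathcal D$, the number $f(\tau)$ lies between $\log L$ and $f(g(T))$. Hence $|L-c_*|\le CR$ and $|g(T)-\tau|\le CR$. Since $R\le2\max(R_1,R_2)$, this part contributes at most
\[
C\sum_{l=1}^2\E_0\big[R_l\,\one\{|g(T)-\tau|\le CR_l\};\Gamma\big]\le C\sum_{l=1}^2\E_0[R_l^2;\Gamma]\le\frac CN .
\]
The first inequality is \eqref{eq:anti}, which applies because $R_l$ and $\Gamma$ are $\mathcal G_l$-measurable. All constants are locally uniform in $r$.
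\end{proof}

The power bound translates into a bound on the number of wasted observations.

\begin{corollary}\label{cor:deficiency}
Assume (R1)--(R3), and let all samples be divided in a fixed rational proportion $\lambda$. In both problems there is an integer $\Delta$ with the following property for all large $N$. Against the alternatives defined for sample size $N$, the test $\phi$ applied to $N+\Delta$ observations has power at least $\beta_N$.
\end{corollary}

\begin{proof}
Let $\beta'$ and $L'$ be the envelope and the averaged likelihood ratio for these alternatives with $N+\Delta$ observations. On the scale of the larger sample the radius is $r\sqrt{1+\Delta/N}\in[r,2r]$. So $\phi$ has power at least $\beta'-C/N$, with $C$ independent of $\Delta$. It suffices to find $c>0$ such that, for every large fixed $\Delta$, we have $\beta'-\beta_N\ge c\Delta/N$ for all large $N$.

By the Neyman--Pearson lemma, $\beta_N=\min_{x\ge0}\{x\alpha+\E_0(L-x)_+\}$, and likewise for $\beta'$. Let $c'$ attain the minimum for $\beta'$. The conditional mean of $L'$ given the first $N$ observations is $L$, so
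\begin{equation}\label{eq:gain}
\beta'-\beta_N\ge\E_0(L'-c')_+-\E_0(L-c')_+\ge\E_0[(L'-c')_+;L\le c'].
\end{equation}

Let $T$, $R_l$ and $\Gamma$ refer to the first $N$ observations, and put $\omega=\sqrt{\Delta/N}$. The additional observations have log-likelihood ratio $\omega\langle h,\zeta\rangle$, up to an error bounded uniformly in $h$ by some $R_3=O_P(1/N)$. Here $\zeta$ is their normalized sum of scores, with mean zero and covariance $I$, and $(\zeta,R_3)$ is independent of the first $N$ observations and of $T$. By \eqref{eq:lan}, on $\Gamma$,
\[
|\log L'-f(g(T+\omega\zeta))|\le R_1+R_2+R_3 .
\]
Since $c'$ is a $(1-\alpha)$-quantile of $L'$, we have $\tau':=f^{-1}(\log c')\to\tau$. Consider the event
\[
\mathcal E=\{\tau'-2\omega\le g(T)\le\tau'-\omega,\ \ \langle\nabla g(T),\zeta\rangle\ge3\}.
\]
The density of $g(T)$ is positive at $\tau$, and $|\nabla g(T)|=1$. The central limit theorem for $\zeta$ therefore gives $\P_0(\mathcal E)\ge c_1\omega$ for large $\Delta$, with $c_1>0$ independent of $\Delta$. On $\mathcal E$, convexity of $g$ gives $g(T+\omega\zeta)\ge\tau'+\omega$.

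Let $c_0>0$ be a lower bound for $f'$ near $\tau$. If $\mathcal E\cap\Gamma$ occurs and $R_1,R_2,R_3\le c_0\omega/6$, then $L\le c'$ and $L'\ge c'(1+c_0\omega/2)$. For $l=1,2$, \eqref{eq:anti} and \eqref{eq:rem} give
\[
\P_0(\mathcal E\cap\Gamma,\ R_l>c_0\omega/6)\le\frac{C\omega}{N\omega^2}=\frac{C\omega}\Delta .
\]
The corresponding probability for $R_3$ is $o(\omega)$ by independence, and $\P_0(\Gamma^c)=o(\omega)$. For large $\Delta$, the right side of \eqref{eq:gain} is thus at least $c\omega^2=c\Delta/N$.
\end{proof}

\begin{remark}
The order $1/N$ is optimal. Take the model $\Nor(\theta,1)$ and the one-sided problem, with $\alpha<1/2$. A test that rejects with probability $\alpha$ under every continuous $F=G$ is similar in the normal model with unknown mean and variance. It is therefore no more powerful than Student's test \cite[Chapter 5]{LR}. Student's test falls short of the known-variance envelope by an amount of exact order $1/N$, with limiting deficiency $\tau^2/2$ \cite{HL}.
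\end{remark}

\section*{Comparison with linear multi-rank statistics}

For $N=s^p$, the ranks of \cite[Theorem 6]{EP} are obtained as follows. The pooled sample is cut into $s$ equal groups by the first coordinate, each group is cut into $s$ by the second coordinate, and so on. The last coordinate is thus only ranked within groups of $s$ points. No choice of weights can recover the information lost there.

\begin{theorem}\label{thm:lower}
Let $\mathcal P=\{\Nor(\theta,I_p)\}$ with $p\ge2$, let $\theta^*=0$, $N=s^p$ and $\lambda\in[\varepsilon,1-\varepsilon]$. Consider the omnidirectional problem, or the one-sided problem with $e=e_p$. There is $c>0$ such that, for large $N$, every level-$\alpha$ test $\phi'$ that depends on the data only through these ranks satisfies
\[
\E_\pi\phi'\le\beta_N-cN^{-1/p}.
\]
\end{theorem}

\begin{proof}
Index the observations in their original order, so that $\eta$ is fixed. Let $w$ be the unit vector with entries $w_i=(\eta_i-\lambda)/\sqrt{N\lambda(1-\lambda)}$, and put $S^*=\sum_iw_iZ_i$. Then $L=e^{f(g(S^*))}$ exactly, and $S^*\sim\Nor(0,I)$ under $\P_0$.

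The first $p-1$ coordinates determine the $N/s$ final groups. Let $\Pi$ project $\R^N$ onto the vectors that are constant on each group, and put $\gamma=|\Pi w|^2$. Let $\mathcal H$ be generated by the first $p-1$ coordinates and by the last coordinates centered within groups. The ranks are $\mathcal H$-measurable. Under $\P_0$,
\[
S^*=(S',\ \mu+\sqrt\gamma\,x),
\]
where $S'\in\R^{p-1}$ and $\mu\in\R$ are $\mathcal H$-measurable, and $x\sim\Nor(0,1)$ is independent of $\mathcal H$. Given the first $p-1$ coordinates, $\mu\sim\Nor(0,1-\gamma)$. Comparison with the Neyman--Pearson test $\one\{L>c_*\}$ gives
\begin{equation}\label{eq:minloss}
\beta_N-\E_\pi\phi'\ge\E_0\min\big\{\E_0[(L-c_*)_+\mid\mathcal H],\ \E_0[(c_*-L)_+\mid\mathcal H]\big\}.
\end{equation}

The quantity $s\gamma$ is the average over the groups of $(y-\lambda s)^2/(s\lambda(1-\lambda))$, where $y$ is the number of ones in the group. These terms are exchangeable, their means tend to one, and their fourth moments are bounded by \eqref{eq:bd}. Any two are asymptotically independent, by the central limit theorem for sampling without replacement, since $s=o(N)$. Hence $s\gamma\to1$ in probability. Let $\mathcal A$ be the event that $1/2\le s\gamma\le2$ and, in the omnidirectional case, $|S'|\le\tau/2$. Its probability is bounded below.

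On $\mathcal A$, let $t^*$ solve $g(S',t^*)=\tau$, taking the positive root in the omnidirectional case. Then $t^*$ is bounded, and the derivative of $t\mapsto e^{f(g(S',t))}$ is bounded below by a positive constant near $t^*$. Given the first $p-1$ coordinates, $|\mu-t^*|\le\sqrt\gamma$ has probability at least $c\sqrt\gamma$. When this occurs, the ranges $x\in[2,3]$ and $x\in[-3,-2]$ show that both conditional expectations in \eqref{eq:minloss} are at least $c\sqrt\gamma$. The loss is therefore at least $c\,\E_0[\gamma;\mathcal A]\ge c/(2s)\cdot\P_0(\mathcal A)$.
\end{proof}

In this model the envelope is a smooth function of $r^2$, which is proportional to the sample size for fixed alternatives. The loss in Theorem \ref{thm:lower} therefore amounts to discarding at least order $N^{1-1/p}$ observations. In the same model, Corollary \ref{cor:deficiency} gives $O(1)$.

\begin{remark}
For $p\ge3$, no other assignment to a fixed grid attains the accuracy of Theorem \ref{thm:exact}(b). In the same model, let $w_1,\dots,w_N\in\R^p$ be fixed and centered, and let $\varpi$ be any permutation computed from $Z$, for example by optimal transport. The conditional mean squared distance between $S$ and $\sigma^{-1}\sum_i\eta_iw_{\varpi(i)}$ is $N^{-1}\sum_i|a_i-w_{\varpi(i)}|^2$. Balls of radius $cN^{-1/p}$ around the $w_i$ have total Gaussian mass at most $1/2$, and $N^{-1}\sum_i|a_i-Z_i|^2=O_P(1/N)$. So this quantity is at least of order $N^{-2/p}$ with probability tending to one. This compares statistics only; we do not claim a power bound for optimal transport tests.
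\end{remark}

\section*{Considerations beyond efficiency}

\subsection*{Removing the randomization}

Given $Z$, the labels take finitely many values, so an exactly Gaussian statistic must be randomized. The recursion draws its seed from the labels, however, and $U$ only supplies the trailing digits. Let $T^\circ$ be the value of $T$ when all coordinates of $U^{(1)}$ and $U^{(2)}$ equal $1/2$. Put $\bar\rho=(\rho_1+\rho_2)/\sqrt2$ and
\[
\phi^\circ=\one\{g(T^\circ)-\bar\rho>\tau\}.
\]
In the absence of ties, $\phi^\circ$ is a non-random function of the two unordered samples.

\begin{corollary}
Whenever $F=G$, the test $\phi^\circ$ rejects with probability at most $\alpha$. If $\lambda\in[\varepsilon,1-\varepsilon]$, this probability is at least $\alpha-CN^{-q}$ for every $q$, with $C$ independent of $F$ and of the scores. The power bounds of Theorem \ref{thm:power} and Corollary \ref{cor:deficiency} hold for $\phi^\circ$.
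\end{corollary}

\begin{proof}
Since $g$ is $1$-Lipschitz and $|T-T^\circ|\le\bar\rho$, we have $\phi^\circ\le\phi$. The tests differ only if $\tau<g(T)\le\tau+2\bar\rho$. By Proposition \ref{prop:coupling}, \eqref{eq:bd} and the Gaussian law of $T$, this has null probability at most $CN^{-q}$. Since $\E_0L^2\le C$, the powers differ by at most $CN^{-q/2}$.
\end{proof}

\subsection*{Fixed alternatives}

Theorem \ref{thm:exact}(b) concerns the null hypothesis, and we do not claim that $T$ follows $S$ under fixed alternatives. Consistency can be secured separately. By \eqref{eq:khin}, the event
\[
|S|^2>\frac{4mN}{\sigma^2}\log\frac{2mN^2}\alpha
\]
has null probability at most $\alpha N^{-2}$. Reject if this event occurs, or if $\phi$ or $\phi^\circ$ rejects at level $\alpha(1-N^{-2})$. The combined test has level $\alpha$. Its local power differs by $O(1/N)$, again because $\E_0L^2\le C$. It is consistent whenever $|S|/\sqrt N$ stays away from zero in probability, that is, whenever the standardized mean scores of the two samples remain separated.

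\subsection*{General $K$-sample testing}

Given $K$ samples, each of size at least two, let $T^{(j)}$ compare sample $j$ with the union of samples $j+1,\dots,K$, using fresh randomization. The statistics $T^{(1)},\dots,T^{(j-1)}$ depend on samples $j,\dots,K$ only through their sorted union. By Theorem \ref{thm:exact}(a), under the null hypothesis $T^{(j)}$ is therefore standard Gaussian and independent of them. Hence $\sum_{j<K}|T^{(j)}|^2\sim\chi^2_{(K-1)m}$ exactly, for every common distribution.

\section*{Conclusion}

In a regular model of fixed dimension, exact validity under all null distributions costs a bounded number of observations, and this can be achieved in $O(pN\log N)$ time with Gaussian or $\chi^2$ critical values. Several questions remain. We have not optimized the constants, whose dependence on $m$ is poor in the proof, and we have not studied moderate sample sizes numerically. The omnidirectional comparison averages over directions and is not pointwise in $h$. Finally, we do not know whether the deficiency of a test of this kind relative to the best permutation test can be made to tend to zero.

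\end{document}
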